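# On the Cost of Monotonicity in Reconstructing Graph Signals with Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under least-squares reconstruction, an extra noisy sample of a graph signal can increase the expected error. The Bayesian reconstruction avoids this but needs the noise level. We ask whether that knowledge is necessary, for a Gaussian $k$-bandlimited signal of known, unit variance per frequency in white Gaussian noise. It is not. On every connected graph we construct a nonlinear method which does not use the noise level and whose mean squared error never increases when a vertex is added, for every sample set and noise level. Its error exceeds the Bayesian error by less than 25, on a signal of expected energy $k$. We also show what monotonicity must cost. Two or fewer samples cannot be used at all, and for $k\ge2$ the error on a uniqueness set can vanish with the noise exactly when the set has at least $k+1$ vertices.

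## I. Introduction

Graph signal processing recovers a signal on a network from observations at a few vertices. Observations are costly, so one would like a guarantee that acquiring another does no harm. Sripathmanathan, Dong and Bronstein [1] showed that least-squares (LS) reconstruction offers no such guarantee. In any ordering of the vertices, exactly $k$ additions raise the mean squared error (MSE) at low signal-to-noise ratio (SNR), where $k$ is the bandwidth. No choice of sampling order removes the effect.

This leaves the choice of reconstruction method. The Bayesian reconstruction is monotone in the sample set [3], but it is an oracle, since it must be told the SNR. Estimating the SNR adds a new error, which changes with the sample set and may outweigh the small benefit of one vertex. We therefore ask: *can a method that does not know the SNR be monotone over all sample sets at all SNRs, and how much accuracy must it give up?*

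We answer this in the Gaussian model of [1], with the signal covariance known. There are three contributions.

1. Monotone methods exist whose MSE is within an absolute constant of the oracle's, uniformly in the graph, bandwidth, sample set and SNR.
2. Once enough samples are redundant, the excess MSE can be brought within any factor $1+\varepsilon$ of a local minimax bound that applies to non-monotone methods too.
3. Every monotone method returns zero from two samples and has non-vanishing low-noise error from $k$ samples. For $k\ge2$, one sample beyond a minimal uniqueness set removes the second obstruction.

## II. Related Work

### A. Sample Size in Graph Signal Reconstruction

The analysis of [1] is extended in [2] to graph-Laplacian regularised (GLR) reconstruction, which is also non-monotone. Both papers study linear methods, and noise-adaptive methods are explicitly set aside in [2, Remark 2]. Chamon and Ribeiro [3] prove monotonicity when the noise level is known. Like [1], we compare nested sample sets through eigenvalue interlacing.

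### B. Monotone Learning Curves

Monotonicity in the number of i.i.d. samples was raised in [4]. It has been obtained for classification [5] and for certain maximum likelihood estimators [6]. In regression, Nakkiran et al. [7] prove it for oracle-tuned ridge with isotropic Gaussian covariates, and Patil et al. [8] obtain it asymptotically by cross-validation. These results rely on the samples being identically distributed. Here the vertices are fixed and unequally informative, and we require an exact inequality for every pair of nested sets. We know of no earlier result of this kind with unknown noise level.

### C. Empirical Bayes Estimation

For one fixed sample set, our model is the heteroscedastic normal means model with signal and noise exchanged. Never doing worse than the *empty* set corresponds, up to weights in the loss, to ensemble minimaxity [12], [13]. Monotonicity asks for this comparison with every subset.

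We borrow several ideas from this literature. The role of dimension three is Stein's phenomenon [9], [10]. Lemma 2 is the Efron–Morris calculation [11], applied after equalising variances. Nested James–Stein rules go back to Bhattacharya [14]. Our benchmark $\rho$ is a weighted sum of the second-order error terms of likelihood-based predictors in small area estimation [15].

## III. Preliminaries

### A. Signals and Sampling

Let $\mathcal G$ be a connected undirected graph on $N$ vertices. Let $U_k$ contain orthonormal eigenvectors for the $k$ lowest frequencies of its combinatorial or symmetrically normalised Laplacian. We only use that $U_k$ has orthonormal columns and no zero row.

The signal is $x\sim\mathcal N(0,U_kU_k^T)$. On a vertex set $\mathcal S$ of size $m$, with sampling matrix $M_{\mathcal S}$, we observe $M_{\mathcal S}(x+\sigma\epsilon)$. Here $\epsilon\sim\mathcal N(0,I_N)$ is independent of $x$. We write $s=\sigma^2=k/(N\cdot\mathrm{SNR})$.

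### B. Spectral Coordinates

Let $0\le\lambda_1\le\dots\le\lambda_m\le1$ be the eigenvalues of $(M_{\mathcal S}U_k)(M_{\mathcal S}U_k)^T$. Let $\operatorname{rk}(\mathcal S)$ be the rank of this matrix, and call $\nu=m-\operatorname{rk}(\mathcal S)$ the *redundancy*. A *uniqueness set* has rank $k$, so its redundancy is $m-k$. Put
$$d_i=\lambda_i+s,\qquad \theta_i=\lambda_i/d_i .$$

A singular value decomposition of $M_{\mathcal S}U_k$ rotates the observations into independent coordinates
$$y_i=\sqrt{\lambda_i}\,z_i+\sigma\epsilon_i\sim\mathcal N(0,d_i),\qquad 1\le i\le m.$$
For $\lambda_i>0$, the $z_i=q_i^Tx$ are the coefficients of $x$ along orthonormal bandlimited vectors $q_i$. Given estimates $\hat z_i$, we reconstruct $\hat x=\sum_{\lambda_i>0}\hat z_iq_i$.

### C. Reconstruction Methods

LS uses $\hat z_i=y_i/\sqrt{\lambda_i}$. The oracle $x^*=\mathbb E[x\mid y]$ uses $z_i^*=\sqrt{\lambda_i}\,y_i/d_i$, and its error is
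$$\mathrm{MSE}^*(\mathcal S,s)=k-\sum_{i=1}^m\theta_i .$$
For any method, let $\mathrm{MSE}(\mathcal S,s)=\mathbb E\|\hat x-x\|^2$. Its *regret* is
$$\mathrm{Reg}(\mathcal S,s)=\mathrm{MSE}-\mathrm{MSE}^*=\mathbb E\|\hat x-x^*\|^2. \tag{1}$$

## IV. Problem Setting

**Definition 1.** A method is *noise-blind* if its output depends only on $U_k$, $\mathcal S$, the observations and independent internal randomness. It outputs $0$ when $\mathcal S=\emptyset$.

**Definition 2.** A noise-blind method is *monotone* if
$$\mathrm{MSE}(\mathcal S\cup\{v\},s)\le\mathrm{MSE}(\mathcal S,s)\quad\text{for all }\mathcal S,\ v\text{ and }s>0.$$

In the language of [1], removing a vertex never improves a sample set. In particular, a monotone method always has $\mathrm{MSE}\le k$.

One operation recurs in our constructions. For $\mu\ge\lambda_j$, to *raise $y_j$ to level $\mu$* is to add independent $\mathcal N(0,\mu-\lambda_j)$ noise to it. The result has variance $\mu+s$, and producing it does not require $s$.

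## V. Main Results

We begin with two restrictions.

**Theorem 1.** *A monotone method outputs $0$ almost surely on $\mathcal S$ if (i) it is linear in the observations on $\mathcal S$, or (ii) $|\mathcal S|\le2$. Hence, if $k\ge2$, every monotone method has $\sup_{\mathcal S,s}\mathrm{Reg}\ge2$.*

*Proof.* See Appendix A.

Part (i) rules out LS, GLR and every fixed ridge penalty. Part (ii) rules out plugging a finite estimate of $s$ into the oracle on every set. From three samples onwards, there is a method with an exact error formula.

**Theorem 2.** *Set $\hat z_1=\hat z_2=0$. For each $i\ge3$, raise $y_1,\dots,y_{i-1}$ to level $\lambda_i$, obtaining $\tilde y_1,\dots,\tilde y_{i-1}$, and set*
$$\hat z_i=\frac{(i-2)\sqrt{\lambda_i}\;y_i}{\tilde y_1^2+\dots+\tilde y_{i-1}^2+y_i^2}.$$
*This method is monotone, and*
$$\mathrm{MSE}(\mathcal S,s)=k-\sum_{i=3}^m\Big(1-\frac2i\Big)\theta_i,\qquad \mathrm{Reg}\le1+2\ln k. \tag{2}$$

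*Proof.* See Appendix B.

When a vertex is added, the eigenvalue in position $i+1$ is at least the old eigenvalue in position $i$. It also has one more observation with which to calibrate its shrinkage. Both factors in each summand of (2) therefore move in the right direction.

The logarithm arises because each coordinate learns the noise level only from those below it. Our main result removes it. Define
$$\rho(\mathcal S,s)=2\,\frac{\sum_{i=1}^m\theta_id_i^{-2}}{\sum_{i=1}^md_i^{-2}}<2 .$$

**Theorem 3.** *For every integer $b\ge25$ there is an explicit monotone method with the following properties, for all $\mathcal S$ and all $s>0$.*

1. *If $b=25$, then $\mathrm{MSE}<\mathrm{MSE}^*+25$.*
2. *If $\nu>5b^2$, then $\mathrm{MSE}\le\Big(1+\dfrac1{\nu-5b^2}\Big)\mathrm{MSE}^*$.*
3. *If $\nu>5b^2$, then $\mathrm{Reg}\le\Big(1+\dfrac{13}b\Big)\dfrac{\nu}{\nu-5b^2}\,\rho$.*

*Proof.* See Appendices C and D.

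Part 1 covers undersampled and badly conditioned sets. Part 2 remains informative at high SNR, where the oracle error can be tiny. The redundancy it needs does not depend on $k$ or $N$. The next theorem shows that part 3 is nearly optimal when $b$ and $\nu/b^2$ are large.

**Theorem 4.** *Let $\mathcal S$ have redundancy $\nu\ge1$, and put $\delta=\nu^{-1/3}$. For every noise-blind method, monotone or not, and every $s_0>0$,*
$$\sup_{s_0\le s\le(1+\delta)s_0}\frac{\mathrm{Reg}(\mathcal S,s)}{\rho(\mathcal S,s)}\ \ge\ \frac1{(1+\delta)^6(1+81\delta)} .$$

*Proof.* See Appendix E.

At large redundancy, then, not knowing the SNR already costs about $\rho$ in the local minimax sense. Monotonicity adds an arbitrarily small fraction of that.

Finally, [1, Theorem 3] shows that under LS, sampling schemes that are optimal without noise are sensitive to noise. For arbitrary methods, the conflict between monotonicity and low-noise optimality has an exact boundary. Call $\mathcal S$ *redundant* if $\nu\ge1$ and $|\mathcal S|\ge3$.

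**Theorem 5.** *If $\mathcal S$ is non-empty and not redundant, every monotone method has $\liminf_{s\to0}\mathrm{Reg}(\mathcal S,s)>0$. Conversely, there is a single monotone method such that, on every redundant set,*
$$\mathrm{MSE}(\mathcal S,s)=k-\operatorname{rk}(\mathcal S)+O(s)\quad\text{as }s\to0,$$
*with the implied constant depending on $U_k$. In particular, for $k\ge2$, a monotone method can have error tending to zero on a uniqueness set if and only if that set has at least $k+1$ vertices.*

*Proof.* See Appendix F.

**Remark 1.** The same errors are attained by deterministic methods. In each construction, $\bar x(y)=\mathbb E[\hat x\mid y]$ is odd in $y$, and $V(y)=\mathbb E[\|\hat x-\bar x\|^2\mid y]$ is even. For a fixed unit vector $q$, the estimate $\bar x+\sqrt V\,q$ has the same MSE as $\hat x$, because the cross term changes sign under $(x,y)\mapsto(-x,-y)$. The estimate $\bar x$ itself is at least as accurate, but we do not claim that it is monotone.

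## VI. Example

We evaluate the formulas in a case that needs no simulation. Take the ring graph with $N=1010$ and $k=101$, and sample any $m$ vertices from an equally spaced grid of 101. By discrete Fourier orthogonality every $\lambda_i$ equals $k/N$, so $\theta_i=\mathrm{SNR}/(1+\mathrm{SNR})$. LS has error $k-m+m/\mathrm{SNR}$.

**Table I: MSE on the ring graph**

| SNR | Method | $m=0$ | $m=10$ | $m=50$ | $m=101$ |
|---|---|---|---|---|---|
| $10^{-1}$ | LS | 101 | 191 | 551 | 1010 |
| | Theorem 2 | 101 | 100.53 | 97.18 | 92.67 |
| | Oracle | 101 | 100.09 | 96.45 | 91.82 |
| $10^{2}$ | LS | 101 | 91.10 | 51.50 | 1.01 |
| | Theorem 2 | 101 | 95.91 | 59.41 | 10.30 |
| | Oracle | 101 | 91.10 | 51.50 | 1.00 |

At low SNR, the LS error grows tenfold while the monotone method stays close to the oracle. At high SNR, LS is better. These sets are not redundant, so by Theorem 5 some gap must persist as the noise vanishes.

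## VII. Discussion

In the model of [1], harmful samples can be eliminated without knowing the SNR, at a bounded cost. The best universal bound on the regret of a monotone method lies between 2 and 25, and we do not know its value. We have not optimised the constants in Theorem 3. At moderate bandwidth, Theorem 2 gives a simpler method and a smaller additive bound.

Some knowledge of the signal power is necessary. Suppose a method were monotone at every signal power as well as every noise level. Letting the power tend to zero at a fixed noise level, Fatou's lemma would force its output to be zero.

Our methods use Gaussianity, and they discard some information to keep their errors comparable across sample sets. It remains open whether a standard hierarchical Bayes rule is monotone from three samples onwards, and whether the results extend to signals with a non-flat spectrum.

## References

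[1] B. Sripathmanathan, X. Dong and M. Bronstein, "On the impact of sample size in reconstructing graph signals," arXiv:2307.00336, 2023.

[2] B. Sripathmanathan, X. Dong and M. Bronstein, "On the impact of sample size in reconstructing noisy graph signals: A theoretical characterisation," arXiv:2406.16816, 2024.

[3] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[4] T. Viering, A. Mey and M. Loog, "Open problem: Monotonicity of learning," *COLT*, 2019.

[5] O. Bousquet et al., "Monotone learning," *COLT*, 2022.

[6] M. Sellke and S. Yin, "On learning-curve monotonicity for maximum likelihood estimators," arXiv:2512.10220, 2025.

[7] P. Nakkiran, P. Venkat, S. Kakade and T. Ma, "Optimal regularization can mitigate double descent," arXiv:2003.01897, 2020.

[8] P. Patil, A. K. Kuchibhotla, Y. Wei and A. Rinaldo, "Mitigating multiple descents: A model-agnostic framework for risk monotonization," arXiv:2205.12937, 2022.

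[9] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. Third Berkeley Symp.*, 1956.

[10] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp.*, 1961.

[11] B. Efron and C. Morris, "Stein's estimation rule and its competitors—an empirical Bayes approach," *J. Amer. Statist. Assoc.*, vol. 68, 1973.

[12] L. D. Brown, H. Nie and X. Xie, "Ensemble minimax estimation for multivariate normal means," manuscript, 2011.

[13] Y. Maruyama, L. D. Brown and E. I. George, "Ensemble minimaxity of James-Stein estimators," arXiv:2206.10856, 2022.

[14] P. K. Bhattacharya, "Estimating the mean of a multivariate normal population with general quadratic loss function," *Ann. Math. Statist.*, vol. 37, 1966.

[15] G. S. Datta and P. Lahiri, "A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems," *Statist. Sinica*, vol. 10, 2000.

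[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

## Appendix A: Proof of Theorem 1

(i) A linear method with matrix $R$ has $\mathrm{MSE}\ge s\|R\|_F^2$. This is at most $k$ for all $s$ only if $R=0$.

(ii) We may assume $m=2$. If $m=1$, append an independent $\mathcal N(0,s)$ coordinate which the method ignores.

Let $f(y)=\mathbb E[\|\hat x\|^2\mid y]^{1/2}$, which does not depend on $s$. Expanding $\mathrm{MSE}\le k$ gives
$$\mathbb Ef^2\le2\,\mathbb E\big[f\,\|x^*\|\big]. \tag{3}$$
We have $\|x^*\|\le\|y\|/s$ and $\mathbb E\|x^*\|^2\le2/s$. By Cauchy–Schwarz, $s\,\mathbb Ef^2\le8$.

The density $p_s$ of $y$ satisfies $sp_s\le1/(2\pi)$, and $sp_s\to1/(2\pi)$ pointwise as $s\to\infty$. Fatou's lemma gives $\int f^2\,dy<\infty$. Splitting the right side of (3) at $\|y\|=R$ gives
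$$s\,\mathbb Ef^2\le\frac1{\pi s}\int_{\|y\|\le R}f\,\|y\|\,dy+2\Big(\frac1\pi\int_{\|y\|>R}f^2\,dy\Big)^{1/2}.$$
Let $s\to\infty$ and then $R\to\infty$. Fatou's lemma now gives $\int f^2\,dy=0$.

If $k\ge2$, some pair of vertices has rank two. Its regret is $\theta_1+\theta_2$, which tends to $2$ as $s\to0$. ∎

## Appendix B: Proof of Theorem 2

In this appendix and in Appendix D, primes denote quantities for $\mathcal S\cup\{v\}$, where $v\notin\mathcal S$. Cauchy's interlacing theorem [16] states that
$$\lambda_i'\le\lambda_i\le\lambda_{i+1}',\qquad 1\le i\le m. \tag{4}$$

**Lemma 1.** *Suppose $\mathbb E(\hat z_i-z_i^*)^2=\theta_i\eta_i$, where $0\le\eta_i\le1$ and $\eta'_{i+1}\le\eta_i$ for all $\mathcal S,v,s,i$. Then the method is monotone.*

*Proof.* By (1), $\mathrm{MSE}=k-\sum_i\theta_i(1-\eta_i)$. By (4), $\theta'_{i+1}(1-\eta'_{i+1})\ge\theta_i(1-\eta_i)$. The remaining term $\theta_1'(1-\eta_1')$ is non-negative. ∎

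**Lemma 2.** *Let $3\le c\le i$. Let $Q$ be $y_i^2$ plus the sum of squares of $y_1,\dots,y_{c-1}$ raised to level $\lambda_i$. Then $\hat z_i=(c-2)\sqrt{\lambda_i}\,y_i/Q$ satisfies $\mathbb E(\hat z_i-z_i^*)^2=2\theta_i/c$.*

*Proof.* The $c$ terms of $Q$ are i.i.d., and $Q/d_i\sim\chi_c^2$. Hence $\mathbb E[y_i^2\mid Q]=Q/c$ and $\mathbb E[d_i/Q]=1/(c-2)$. Therefore
$$\mathbb E(\hat z_i-z_i^*)^2=\frac{\lambda_i}c\,\mathbb E\Big[Q\Big(\frac{c-2}Q-\frac1{d_i}\Big)^2\Big]=\frac{\theta_i}c\big[(c-2)-2(c-2)+c\big].\qquad∎$$

The method of Theorem 2 thus has $\eta_i=\min(1,2/i)$. Lemma 1 gives monotonicity and the formula for the MSE. At most $k$ of the $\theta_i$ are non-zero, so
$$\mathrm{Reg}\le\sum_{i=1}^k\min(1,2/i)\le1+2\ln k.\qquad∎$$

## Appendix C: Lemmas for Theorem 3

Fix $b\ge25$ and put $a=b^2$. Let $W\sim\chi_a^2/a$, $\kappa=\max(W,1/W)$ and $\gamma=(1-6/a)^{-1}\le1.01$.

**Lemma 3.** $\mathbb EW^{\pm2}\le\gamma$, $\ \mathbb E(\kappa-1)^2\le5/a$, *and* $\ \mathbb E\kappa^6<3/2$.

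*Proof.* For $1\le j\le12$,
$$\mathbb EW^j=\prod_{l=0}^{j-1}\Big(1+\frac{2l}a\Big),\qquad \mathbb EW^{-j}=\prod_{l=1}^{j}\Big(1-\frac{2l}a\Big)^{-1}.$$
Both are at most $(1-j(j+1)/a)^{-1}$. Taking $j=2$ gives the first claim. Next,
$$\mathbb E(\kappa-1)^2\le\mathbb E(W-1)^2+\mathbb E(W^{-1}-1)^2=\frac2a+\frac{2a+8}{(a-2)(a-4)}\le\frac5a .$$
Finally, $\mathbb EW^{\pm12}\le4/3$ because $a\ge625$. Write
$$\kappa^6=\tfrac12(W^6+W^{-6})+\tfrac12|W^6-W^{-6}|.$$
The two terms have second moments at most $7/6$ and $1/6$. So $\mathbb E\kappa^6\le\sqrt{7/6}+\sqrt{1/6}<3/2$. ∎

The best weights for estimating $s$ depend on $s$, so they must be estimated too. The next lemma shows that the resulting variance remains monotone. For $0<u\le\min_lD_l$, put $h=u(W-1)$ and
$$J=\sum_{l=1}^L(D_l+h)^{-2},\qquad w_l=\frac{(D_l+h)^{-2}}J,\qquad F=\sum_{l=1}^Lw_l^2D_l^2 .$$
Let $\Phi(u;D_1,\dots,D_L)=\mathbb EF$ and $J_0=\sum_lD_l^{-2}$.

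**Lemma 4.** *We have $\Phi\le\gamma/J_0$. On its domain, $\Phi$ is non-decreasing in $u$ and in each $D_l$. It does not increase when a further $D_{L+1}\ge u$ is appended.*

*Proof.* Each ratio $r_l=D_l/(D_l+h)$ lies between $1$ and $1/W$.

*1) The bound.* With the probability weights $v_l=D_l^{-2}/J_0$,
$$\frac J{J_0}=\sum_lv_lr_l^2,\qquad FJ_0=\frac{\sum_lv_lr_l^4}{(\sum_lv_lr_l^2)^2}.$$
A variable $X\in[A,B]$ with $A>0$ satisfies
$$\mathbb EX^2\le(A+B)\mathbb EX-AB\le\frac{(A+B)^2}{4AB}(\mathbb EX)^2.$$
Applying this to the $r_l^2$ gives $FJ_0\le(W+W^{-1})^2/4$. By Lemma 3, the mean of the right side is at most $\gamma$.

*2) Dependence on $u$.* Differentiation gives
$$\partial_hF=-\frac4J\operatorname{Cov}_w\big(r^2,(D+h)^{-1}\big),$$
where the covariance is over $l$ with weights $w_l$. Since $r_l=1-h/(D_l+h)$,
$$h\,\partial_hF=\frac4J\operatorname{Cov}_w(r^2,r)\ge0 .$$
As $u\,\partial_uF=h\,\partial_hF$, the function $F$ is non-decreasing in $u$ for every value of $W$.

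*3) Dependence on $D_l$.* Differentiation gives
$$\partial_{D_l}F=\frac{2}{J_0^2D_l^3}\,ZH,\qquad Z=\Big(\frac{J_0}J\Big)^2r_l^3,\qquad H=r_l-2r_l^2+2\sum_jw_jr_j^2 .$$
If $W\ge1$, all $r_j$ lie in $[1/\kappa,1]$, so $H\ge2\kappa^{-2}-1\ge3-2\kappa^2$. If $W\le1$, all $r_j$ lie in $[1,\kappa]$, so again $H\ge3-2\kappa^2$. In both cases $\kappa^{-4}\le Z\le\kappa^4$. Hence
$$ZH\ge Z-2Z(\kappa^2-1)\ge\kappa^{-4}+2\kappa^4-2\kappa^6\ge3-2\kappa^6 .$$
The right side has positive mean by Lemma 3. Since $|ZH|\le5\kappa^6$, we may differentiate under the expectation, and so $\partial_{D_l}\Phi>0$.

*4) Appending a term.* As $D_{L+1}\to\infty$, $F$ tends to its value with $L$ terms. By step 1 it is dominated by $\kappa^2D_1^2$. Dominated convergence and step 3 finish the proof. ∎

We combine estimates using Newton's iteration for a reciprocal, with independent inputs.

**Lemma 5.** *Let $d>0$, and let $P_1,P_2,\hat d$ be independent and square integrable, with $\mathbb E\hat d=d$. Put $T=P_1+P_2-P_1P_2\hat d$. Then $\mathbb E(1-dT)=\mathbb E(1-dP_1)\,\mathbb E(1-dP_2)$, and*
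$$\mathbb E(1-dT)^2=\mathbb E(1-dP_1)^2\,\mathbb E(1-dP_2)^2+\mathbb E(dP_1)^2\,\mathbb E(dP_2)^2\,\frac{\operatorname{Var}\hat d}{d^2}.$$

*Proof.* We have $1-dT=(1-dP_1)(1-dP_2)+dP_1P_2(\hat d-d)$. The last term has mean zero given $P_1$ and $P_2$. ∎

## Appendix D: Proof of Theorem 3

Keep the notation of Appendix C, and put $n=5a$.

### 1) Construction

Set $\hat z_1=\hat z_2=0$. For $3\le i\le n$, use Lemma 2 with $c=\min(i,a)$. Thus
$$\eta_i=\min\big(1,\,2/\min(i,a)\big),\qquad i\le n. \tag{5}$$

Now fix $i>n$. Divide the indices after $3a$ into $L=\lfloor(m-3a)/b\rfloor$ consecutive blocks of size $b$, ignoring any remainder. Put
$$\mu_l=\lambda_{3a+lb},\qquad D_l=\mu_l+s,\qquad u=d_{3a},\qquad L_i=\Big\lfloor\frac{i-3a}b\Big\rfloor\ge2b .$$
The first $L_i$ blocks contain only indices that are at most $i$.

In each block, choose $b-1$ indices different from $i$. Assign one to each of three groups $A_1,A_2,G_1$, and the other $b-4$ to a group $G_2$. Form the following statistics.

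- Raise $y_1,\dots,y_{3a}$ to level $\lambda_{3a}$ and split them into three sets of size $a$. Their mean squares $\hat u_0,\hat u_1,\hat u_2$ are independent copies of $uW$. Put
$$P_0=(\lambda_i-\lambda_{3a}+\hat u_0)^{-1}.$$

- For $j=1,2$, raise the first $L_i$ observations in $A_j$ to level $\lambda_i$. Let $Q_j$ be their sum of squares, and put $P_j=(L_i-2)/Q_j$.

- For $j=1,2$, raise the observations of $G_j$ in block $l$ to level $\mu_l$, and let $V_{jl}$ be their mean square. Put
$$\hat d_j=\lambda_i+\sum_{l=1}^Lw_{jl}(V_{jl}-\mu_l),$$
where $w_{jl}\propto(\mu_l-\lambda_{3a}+\hat u_j)^{-2}$ and $\sum_lw_{jl}=1$.

Finally, set
$$T_1=P_1+P_2-P_1P_2\hat d_1,\qquad T_2=P_0+T_1-P_0T_1\hat d_2,\qquad \hat z_i=\sqrt{\lambda_i}\,T_2\,y_i .$$
None of these formulas uses $s$.

### 2) Exact error

The variables $P_0,P_1,P_2,\hat d_1,\hat d_2,y_i$ use disjoint observations, so they are independent. Hence
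$$\mathbb E(\hat z_i-z_i^*)^2=\theta_i\eta_i,\qquad \eta_i=\mathbb E(1-d_iT_2)^2 .$$
Put
$$e_i=\frac2{L_i-4},\qquad f_i=\frac{\Phi(u;D_1,\dots,D_L)}{d_i^2},\qquad p_i=\frac u{d_i}\le1 .$$

For $j=1,2$, the inverse chi-squared moments give $\mathbb E(d_iP_j)=1$ and $\operatorname{Var}(d_iP_j)=e_i$. Given $\hat u_j$, the estimate $\hat d_j$ has mean $d_i$, and its weights are those of Lemma 4. The variances of $\hat d_1$ and $\hat d_2$ are therefore $2\Phi$ and $2\Phi/(b-4)$.

The variable $d_iP_0$ has the law of $(1+p_i(W-1))^{-1}$. For $p\in[0,1]$ define
$$\alpha(p)=\mathbb E\Big(\frac{p(W-1)}{1+p(W-1)}\Big)^2,\qquad \beta(p)=\mathbb E\big(1+p(W-1)\big)^{-2}.$$
Two applications of Lemma 5 give
$$\eta_i=\alpha(p_i)\,\zeta_i+\frac{2\beta(p_i)(1+\zeta_i)f_i}{b-4},\qquad \zeta_i=e_i^2+2(1+e_i)^2f_i . \tag{6}$$

The integrand of $\alpha$ is non-decreasing in $p$ and at most $p^2(\kappa-1)^2$. The function $\beta$ is convex, and $\beta\ge1=\beta(0)$ by Jensen's inequality. So both functions are non-decreasing, and Lemma 3 gives
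$$\alpha(p)\le5p^2/a,\qquad \beta(p)\le\gamma .$$

### 3) Bounding $\eta_i$

We have $D_l\le d_i$ for $l\le L_i$, so $J_0d_i^2\ge2b$. Lemma 4 gives
$$f_i\le\frac\gamma{J_0d_i^2}\le\frac\gamma{2b}.$$
Also $e_i\le1/(b-2)\le1/23$, so $\zeta_i\le e_i^2+2.18f_i\le1.2/b$. Substituting in (6),
$$\eta_i\le\frac{5p_i^2e_i^2}a+\frac{C_b}{bJ_0d_i^2},\qquad C_b=\frac{10.9\gamma}b+2\gamma^2\Big(1+\frac{1.2}b\Big)\frac b{b-4}. \tag{7}$$
For $b\ge25$ we have $\gamma^2\le1+0.5/b$ and $b/(b-4)\le1+4.8/b$. Multiplying out gives $C_b\le2+25/b\le3$. In particular,
$$\eta_i\le\frac5{529a}+\frac3{2a}<\frac2a,\qquad i>n. \tag{8}$$

### 4) Monotonicity

We check the hypotheses of Lemma 1. By (5) and (8), all $\eta_i\le1$, and $\eta'_{i+1}\le\eta_i$ for $i\le n$.

Let $i>n$. By (4), we have $d'_{i+1}\ge d_i$, $u'\le u$, and $D_l'\le D_l$ for $l\le L$. Also $L'\ge L$. First lower $u$ to $u'$, then lower each $D_l$ to $D'_l$, and then append the new block if there is one. Every step stays in the domain of Lemma 4, so $\Phi'\le\Phi$.

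It follows that $f'_{i+1}\le f_i$ and $p'_{i+1}\le p_i$. Also $e_{i+1}\le e_i$. The expression (6) is non-decreasing in each of these three quantities, so $\eta'_{i+1}\le\eta_i$. The method is monotone.

### 5) Summing the regret

If $m\le n$, put $\bar\theta=0$. Otherwise put
$$\bar\theta=\frac{\sum_{i>n}\theta_id_i^{-2}}{\sum_{i>n}d_i^{-2}}\le1 .$$
For each $l$, at most $b$ indices $i$ have $L_i=l$, and these satisfy $d_i\ge D_l$. Hence $bJ_0\ge\sum_{i>n}d_i^{-2}$. The second term of (7) therefore contributes at most $C_b\bar\theta$ to $\sum_{i>n}\theta_i\eta_i$.

For the first term, $\theta_i$ is non-decreasing in $i$ and $e_i$ is non-increasing. Chebyshev's sum inequality, with weights $p_i^2\propto d_i^{-2}$, gives
$$\sum_{i>n}\theta_ip_i^2e_i^2\le\bar\theta\sum_{i>n}p_i^2e_i^2\le\bar\theta\sum_{l\ge2b}\frac{4b}{(l-4)^2}\le\frac{4b}{2b-5}\,\bar\theta\le3\bar\theta .$$
Since $15/a\le1/b$, we obtain
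$$\mathrm{Reg}\le\sum_{i\le\min(m,n)}\theta_i\eta_i+\Big(2+\frac{26}b\Big)\bar\theta . \tag{9}$$

*Part 1.* By (5), the first sum is at most $(1+2\ln a)+8$. For $b=25$, the total is at most $9+2\ln625+3.04<25$.

*Part 2.* If $\nu>n$, the first sum in (9) vanishes, and $\sum_{i>n}d_i^{-2}\ge(\nu-n)/s^2$. Since $s/d_i=1-\theta_i$,
$$\bar\theta\le\frac{\sum_i\theta_i(1-\theta_i)^2}{\nu-n}\le\frac{\sum_{\lambda_i>0}(1-\theta_i)}{4(\nu-n)}\le\frac{\mathrm{MSE}^*}{4(\nu-n)} .$$
Now use $2+26/b<4$.

*Part 3.* If $\nu>n$, then $\sum_{i\le n}d_i^{-2}=n/s^2\le(n/\nu)\sum_id_i^{-2}$. So $2\bar\theta\le\rho\,\nu/(\nu-n)$, and (9) gives the claim. ∎

## Appendix E: Proof of Theorem 4

We use the van Trees inequality [17]. Consider a smooth family of densities with Fisher information $I(s)$, and a smooth target $g(s)$. Let $\varpi$ be a smooth prior density on a compact interval, vanishing at both ends. Then every estimator $T$ satisfies
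$$\int\mathbb E_s(T-g(s))^2\,\varpi\,ds\ \ge\ \frac{(\int g'\varpi\,ds)^2}{\int I\varpi\,ds+\int(\varpi')^2/\varpi\,ds}.$$

Let $d_{i0}=\lambda_i+s_0$ and $K=\sum_jd_{j0}^{-2}$, so that $K\ge\nu/s_0^2$. On $[s_0,(1+\delta)s_0]$, take $\varpi(s)\propto\sin^2\big(\pi(s-s_0)/(\delta s_0)\big)$. Then
$$\int\frac{(\varpi')^2}{\varpi}\,ds=\frac{4\pi^2}{\delta^2s_0^2}\le4\pi^2\delta K .$$

By Jensen's inequality, we may assume the method is deterministic. For $\lambda_i>0$, put $T_i=q_i^T\hat x/(\sqrt{\lambda_i}\,y_i)$. By (1),
$$\mathrm{Reg}(\mathcal S,s)\ge\sum_{\lambda_i>0}\lambda_id_i\;\mathbb E^{(i)}_s\big(T_i-1/d_i\big)^2,$$
where $\mathbb E_s^{(i)}$ is expectation under the density $(y_i^2/d_i)\,p_s(y)$.

Under this density $y_i^2/d_i\sim\chi_3^2$, and the other coordinates are unchanged. On our interval, its Fisher information is therefore
$$\tfrac12\sum_jd_j^{-2}+d_i^{-2}\le\tfrac12K(1+2/\nu).$$

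Apply the van Trees inequality to $g=1/d_i$, use $d_{i0}\le d_i\le(1+\delta)d_{i0}$, and sum over $i$:
$$\int\mathrm{Reg}\;\varpi\,ds\ \ge\ \frac{(1+\delta)^{-4}\sum_i\lambda_id_{i0}^{-3}}{\tfrac12K(1+2/\nu+8\pi^2\delta)}\ \ge\ \frac{\rho(\mathcal S,s_0)}{(1+\delta)^4(1+81\delta)} .$$
On the interval, $\rho(\mathcal S,s)\le(1+\delta)^2\rho(\mathcal S,s_0)$. The theorem follows. ∎

## Appendix F: Proof of Theorem 5

### 1) Sets that are not redundant

If $1\le m\le2$, Theorem 1 gives $\mathrm{Reg}\to\operatorname{rk}(\mathcal S)\ge1$ as $s\to0$.

Suppose instead that $\nu=0$. As $s\to0$, the density $p_s$ tends pointwise to a positive density, and $x^*$ tends pointwise to the LS estimate. If $\liminf_{s\to0}\mathrm{Reg}=0$, Fatou's lemma shows that the method equals LS almost surely. This contradicts Theorem 1(i).

### 2) Switching to LS

Let $M_0(\mathcal S,s)$ be the MSE in Theorem 2. For $m\ge3$ and $v\in\mathcal S$, match terms as in Lemma 1 and keep only the last difference. This gives
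$$M_0(\mathcal S\setminus\{v\},s)-M_0(\mathcal S,s)\ge\frac{2\theta_m}{m(m-1)}\ge\frac{2c_0}{1+s}. \tag{10}$$
One constant $c_0>0$ serves all sets, because there are finitely many and each has $\lambda_m>0$.

On a redundant set, $y_1\sim\mathcal N(0,s)$. Put $Y=1+y_2^2+\dots+y_m^2$ and, for $t>0$,
$$\phi_t=\exp\big(-y_1^2\,Y^{m+2}/t\big).$$
Use LS with probability $\phi_t$, and otherwise use the method of Theorem 2. Call the resulting error $M_t(\mathcal S,s)$.

**Lemma 6.** *Fix a redundant set.*

*(a) As $t\to0$, $M_t\le M_0+o(1)/(1+s)$ uniformly in $s>0$.*

*(b) For each $s_1>0$, as $t\to0$, $M_t\ge M_0-o(1)/(1+s)$ uniformly in $s\ge s_1$.*

*(c) There are $c>0$, independent of $t$, and $0<C_t<\infty$ such that, for $s\le1$,*
$$c\min(1,s/t)\le M_t-\big(k-\operatorname{rk}(\mathcal S)\big)\le C_t\,s .$$

*Proof.* Let $R_0$ and $R_{\rm LS}$ be the squared distances of the two estimates from $x^*$. Then
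$$M_t=\mathrm{MSE}^*+\mathbb E[(1-\phi_t)R_0]+\mathbb E[\phi_tR_{\rm LS}].$$
Below, $C$ denotes constants that depend on the set but not on $s$ or $t$.

Comparing coefficients gives $R_{\rm LS}\le C\min(1,s^2)\,Y$. In Theorem 2, $\hat z_i^2\le(i-2)^2\lambda_i/Q$ with $Q/d_i\sim\chi^2_i$ and $i\ge3$. The reciprocal of such a chi-squared variable has a finite moment of order $5/4$. Since $\theta_i\le1/(1+s)$, it follows that
$$\|R_0\|_{L^{5/4}}\le C/(1+s). \tag{11}$$

Integrating out $y_1$ gives $\mathbb E[\phi_t\mid Y]\le\sqrt{t/s}\;Y^{-(m+2)/2}$. The density of $(y_2,\dots,y_m)$ is at most $s^{-(m-1)/2}$, and $Y^{-m/2}$ is integrable on $\mathbb R^{m-1}$. Hence
$$\mathbb E\phi_t\le\mathbb E[\phi_tY]\le C\sqrt t\,s^{-m/2}. \tag{12}$$

(a) For $s\le1$, we have $\mathbb E[\phi_tR_{\rm LS}]\le C\min(s^2,\sqrt t\,s^{-m/2})$. For $s\ge1$, it is at most $C\sqrt t\,s^{-3/2}$. Multiplied by $1+s$, both bounds tend to zero uniformly.

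(b) By Hölder's inequality and (11),
$$M_0-M_t\le\mathbb E[\phi_tR_0]\le C(\mathbb E\phi_t)^{1/5}/(1+s).$$
Now apply (12).

(c) For $s\le1$, we have $0\le\mathrm{MSE}^*-(k-\operatorname{rk}(\mathcal S))\le Cs$ and $\mathbb ER_{\rm LS}\le Cs^2$. Since $1-\phi_t\le y_1^2Y^{m+2}/t$, we also have $\|1-\phi_t\|_{L^5}\le Cs/t$. Hölder's inequality and (11) give the upper bound.

For the lower bound, consider the event $|y_m|\ge2m$. It is independent of $y_1$, and its probability is bounded below because $d_m\ge\lambda_m>0$. On this event $|\hat z_m|\le\sqrt{\lambda_m}/2$ and $|z_m^*|\ge m\sqrt{\lambda_m}$, so $R_0\ge\lambda_m$. Thus, for some $c_1>0$,
$$\mathbb E[(1-\phi_t)R_0]\ge c_1\mathbb E\big[1-e^{-y_1^2/t}\big]=c_1\big(1-(1+2s/t)^{-1/2}\big)\ge c\min(1,s/t).\qquad∎$$

### 3) Choosing the parameters

On sets that are not redundant, keep the method of Theorem 2. Every superset of a redundant set is redundant. We choose a value of $t$ for each redundant set $\mathcal S$, in decreasing order of size. Writing $M$ for the resulting error, we require, for all $s>0$,
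$$M(\mathcal S,s)\le M_0(\mathcal S\setminus\{v\},s)-\frac{c_0}{1+s}\qquad(v\in\mathcal S), \tag{13}$$
$$M(\mathcal S,s)\ge M(\mathcal S\cup\{v\},s)\qquad(v\notin\mathcal S). \tag{14}$$

By (10) and Lemma 6(a), condition (13) holds for all small $t$.

For (14), the method on $\mathcal S^+=\mathcal S\cup\{v\}$ has already been fixed. By Lemma 6(c) and $\operatorname{rk}(\mathcal S^+)\ge\operatorname{rk}(\mathcal S)$, there is $C^+>0$ with
$$M(\mathcal S^+,s)\le k-\operatorname{rk}(\mathcal S)+C^+s\qquad(s\le1).$$
Let $c$ be the constant of Lemma 6(c) for $\mathcal S$, and put $s_1=\min(1,c/C^+)$.

- If $s\le s_1$ and $t\le s_1$, then $c\min(1,s/t)\ge C^+s$. This gives (14).
- If $s\ge s_1$, then (13) for $\mathcal S^+$ gives $M(\mathcal S^+,s)\le M_0(\mathcal S,s)-c_0/(1+s)$. Lemma 6(b) then gives (14) for all small $t$.

There are finitely many vertices $v$, so one value of $t$ meets all the conditions.

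Monotonicity now follows from (14) when both nested sets are redundant, from (13) when only the larger is, and from Theorem 2 when neither is. Lemma 6(c) gives the stated low-noise error. ∎
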